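# ON THE NUMBER OF HIDDEN VARIABLES IN BINARY CONSTRAINT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dechter showed that a relation with $m\ge3$ tuples can be represented by a binary constraint network with $\lceil\frac{m-2}{k-2}\rceil$ hidden variables, each having $k\ge3$ values. For relations whose own variables have at most $k$ values, we determine the worst-case number of hidden variables up to an absolute constant factor, simultaneously in the arity, the number of tuples and both domain sizes. For relations of arity $n\ge3$, Dechter's bound is exact when $m\le n$, and has the right order precisely when $m=O(k+nk/\log k)$. When the number of possible relations is large enough compared with $n$ and $k$, we also determine the leading constant to within a factor $k/(k-2)$. For example, as $k\to\infty$, ternary relations on $k$ values need $(1+o(1))\sqrt{2k}$ hidden variables in the worst case, and those with at most $k^2$ tuples need $\Theta(\sqrt{\log k})$.

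## 1. Introduction

Pairwise constraints express only a small part of all relations, and hidden variables are the usual means of expressing the rest. Three values per hidden variable are always enough; Koshkin [7] gives a recent proof and a history of the corresponding fact in clone theory. The question of how many hidden variables are needed was studied by Dechter [4]. Her layered scheme represents $m$ tuples with $\lceil\frac{m-2}{k-2}\rceil$ hidden variables of $k$ values. Her lower bound of $m/k$ comes from a relation with as many variables as tuples, so it leaves open the common case in which the tuples far outnumber the variables. We settle the order of the worst case at every arity $n\geq 3$.

A **binary network** consists of variables with finite domains, together with constraints that list the allowed values of one variable or the allowed pairs of values of two. A **solution** is an assignment satisfying every constraint. The network **decomposes** a relation $\rho$ if $\rho$ is the projection of its solutions on a set of **visible** variables. The remaining variables are **hidden**.

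Let $H=H(n,d,m,k)$ be the least number of $k$-valued hidden variables that suffices for every relation with at most $m$ tuples on $n$ variables of $d$ values. Logarithms are binary, and throughout

$$n\ge3,\qquad k\ge3,\qquad 2\le d\le k,\qquad 3\le m\le d^n .$$

The setting of [4] is $d=k$. Our main result (Theorem 4) is that, with absolute implied constants,

$$H=\Theta(1+\Phi),\qquad \Phi=\min\left\{\frac mk,\ \ \frac{\lambda}{\log k}+\sqrt{\frac{\lambda}{\log(1+k^2/m)}}\ \right\},\tag{1}$$

where

$$\lambda=\min\{\lambda_1,\lambda_2\},\qquad \lambda_1=\log\frac{2d^n}{m},\qquad \lambda_2=n\log(2+\tau),\qquad \tau=\frac{m\log k}{nk}.$$

Our second result (Theorem 5) concerns the constant. Let $2^L$ be the number of relations under consideration. If $k\le L^{1/3}$ and $kn\log^2d=o(\sqrt L)$, then

$$(1-o(1))\frac{\sqrt{2L}}{k}\ \le\ H\ \le\ (1+o(1))\frac{\sqrt{2L}}{k-2}.\tag{2}$$

Square-root bounds are known in neighbouring models, including circuits with free gates [13], quadratization of pseudo-Boolean functions [1] and quantum table lookup [11, 12]. The closest work is that of Krapivin, Przybocki and Subercaseaux [9]. They prove that Boolean functions with $m\le2^{n-1}$ satisfying assignments need $\Theta(n+\sqrt{m(n-\log m)})$ clauses, in the worst case, in a CNF encoding with auxiliary variables. Their measure differs from ours, since one long clause may need many hidden variables. Their grid construction does carry over, however, and we do not claim the order of magnitude for fixed $k$ as new. Our contributions are the dependence on $k$ and $d$ in (1), which requires a different way of storing a table, and the constant in (2).

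Section 2 collects the basic operations on networks, and Section 3 finds $H$ exactly for $m\le n$. Section 4 gives a scheme for tables. Section 5 applies it to arbitrary relations and proves (1), and Section 6 proves (2). Examples and concluding remarks follow in Sections 7 and 8.

## 2. Definitions and preliminaries

Write $[N]=\{1,\dots,N\}$. A **bit** is a two-valued variable, and a **box** is a cartesian product of subsets of the domains. We count $1$ as a power of two. Implied constants are absolute unless indicated otherwise.

**Definition:** The **cost** $h(\rho)$ of a relation $\rho$ is the least number of hidden variables, of at most $k$ values each, in a network that decomposes $\rho$.

Visible values that occur in no tuple do not affect the cost. The empty relation has cost $0$, so in upper bounds we assume $\rho\ne\emptyset$. The next two lemmas restate ideas of [4] in the form we need.

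**Lemma 1:** The cost of a join of relations is at most the sum of their costs. Projecting out a bit does not increase the cost.

**Proof:** For a join, take the union of the networks, with disjoint sets of hidden variables. Now let $Z$ be a bit. An assignment to the other variables that satisfies their own constraints fails to extend to $Z$ exactly when both values of $Z$ are excluded. Each exclusion is caused by at most one other variable. Hence unary and binary constraints on the other variables can forbid exactly these assignments, and $Z$ can be deleted. □

Auxiliary bits are therefore free. In particular we may attach to any visible variable the bits of its binary code, since each of them is tied to it by a binary constraint.

**Lemma 2:** A hidden variable with $N\ge3$ values can be replaced by $\lceil\frac{N-2}{k-2}\rceil$ variables with at most $k$ values. Hence, if $\rho$ is decomposed using $g$ hidden variables whose domain sizes sum to $N$, then

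$$h(\rho)\le g+\frac N{k-2}\le g+\frac{3N}k .$$

A union of $N$ boxes has cost at most $1+3N/k$.

**Proof:** If a variable has more than $k$ values, partition its domain into $S$ and $T$ with $|S|=k-1$. Replace it by two variables with domains $S\cup\{*\}$ and $T\cup\{*\}$, and require that exactly one of them equal $*$. Old values keep their constraints, and $*$ is compatible with every value of the remaining variables. The second variable has $k-2$ fewer values than the original, and we repeat with it.

A union of $N$ boxes is decomposed by a single hidden variable that names a box and confines each visible variable to the corresponding side. □

Taking the boxes to be single tuples recovers Dechter's bound.

Our costs will be expressed through

$$\gamma(M)=\log\Big(1+\frac{k^2}M\Big),\qquad \Psi(\ell,M)=1+\frac{\ell}{\log k}+\sqrt{\frac{\ell}{\gamma(M)}} .$$

By concavity,

$$\log(1+\theta x)\ge\theta\log(1+x)\qquad(0\le\theta\le1,\ x\ge0).\tag{3}$$

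Thus multiplying $\ell$ or $M$ by a constant changes $\Psi$ by at most a constant factor. We also have

$$\frac{M}{2k^2}\le\frac1{\gamma(M)}\le\max\Big\{1,\frac M{k^2}\Big\},\qquad \frac{\log M}{\log k}\le2\max\Big\{1,\frac{\sqrt M}k\Big\}.\tag{4}$$

The last inequality holds because $x/\log x$ increases for $x\ge3$.

## 3. Relations with few tuples

The **unit relation** $U_m$ consists of the $m$ tuples in $\{0,1\}^m$ that have exactly one $1$. In [4] its cost is placed between $m/k$ and $\lceil\frac{m-2}{k-2}\rceil$. The upper value is the true one.

**Theorem 1:** For $m\ge3$, $h(U_m)=\lceil\frac{m-2}{k-2}\rceil$. Consequently $H=\lceil\frac{m-2}{k-2}\rceil$ whenever $m\le n$.

**Proof:** We first prove a claim by induction on $g$. *Given $g$ partitions of a set of at least $3+g(k-2)$ elements, each into at most $k$ blocks, one can choose a block from each so that the chosen blocks have size at least two and intersect pairwise.*

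The case $g=0$ is trivial. If some element is a singleton block in none of the partitions, choose the blocks containing it. Otherwise some partition has at least $k-1$ singleton blocks. The set has more than $k$ elements, so this partition consists of $k-1$ singletons and one block $T$ with $|T|\ge2$. Delete $k-2$ of those singletons from the set and apply the induction hypothesis to the other partitions. Each chosen block has two surviving elements, and only one survivor lies outside $T$. So each chosen block meets $T$, and the claim follows.

Suppose now that $g$ hidden variables decompose $U_m$, where $m\ge3+g(k-2)$. Fix one solution for each tuple. Every hidden variable partitions these $m$ solutions according to its value. Give the hidden variables the values supplied by the claim, and set all visible variables to $0$.

Any two of these values occur together in one of the fixed solutions. For two hidden values this is because their blocks intersect. For a hidden and a visible value it is because the block has two elements, and for two visible values it is because $m\ge3$. Hence the all-zero tuple extends to a solution, a contradiction.

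Lemma 2 gives the matching upper bound. For $m<n$, pad $U_m$ with constant bits, which cannot lower its cost by Lemma 1. □

## 4. Decomposing tables

A **table** with $M$ rows and width $\ell\ge1$ is a function $f:\{0,\dots,M-1\}\to\{0,1\}^\ell$. We identify it with its graph, a relation on the bits of the address and the bits of the output. In this section $M$ is a power of two.

The known grid method [9, 12] spends a hidden variable on each output bit. For large $k$ we want one variable to read many bits, while still storing data in the constraints at nearly their full capacity. We achieve this by letting several variables restrict the same symbol until a single candidate is left.

### 4.1 Recovering a colour from lines

Let $2\le q<Q=2^s$ be powers of two, and fix $r\le q$ directions in the affine plane $\mathbb F_q^2$. Each direction has $q$ parallel lines. A **colouring** is a map $c:\mathbb F_q^2\to\{0,1\}^s$. It is **clean** if, for every point $p$, the only colour that occurs on all $r$ lines through $p$ in these directions is $c(p)$.

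This rule of decoding is the one used for superimposed codes [6]. To apply it to every colouring we cover by random translates, as in [10].

**Lemma 3:** If $(q/Q)^r\le Q^{-4}$, there are colourings $\mu_1,\dots,\mu_{q^2}$ such that, for every colouring $c$, some $c\oplus\mu_\iota$ is clean.

**Proof:** Take a uniformly random colouring, a point $p$ and a colour $z$. The $r$ lines through $p$ are disjoint apart from $p$. So the probability that $z$ differs from the colour of $p$ and yet occurs on all of them is at most $(q/Q)^r$. The colouring therefore fails to be clean with probability at most $q^2Q\cdot Q^{-4}<1/Q$.

Choose the $\mu_\iota$ independently and uniformly. A given $c$ has no clean translate with probability less than $Q^{-q^2}$, and there are $Q^{q^2}$ colourings. □

### 4.2 A decomposition scheme for tables

**Theorem 2:** Every table of width $\ell$ with $M$ rows, $M$ a power of two, has cost $O(\Psi(\ell,M))$.

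**Proof:** Write $\gamma=\gamma(M)$ and $\Psi=\Psi(\ell,M)$, and put

$$s=\Big\lfloor\min\Big\{\sqrt{\ell\gamma},\ \tfrac15\log k\Big\}\Big\rfloor .$$

*The case $s<12$.* Here $\ell=O(\Psi)$, and the grid method suffices. Let $B$ be the least power of two with $B\ge\sqrt{M/\ell}$. Split the address as $(a,b)$, where $b$ has $B$ values. One hidden variable holds $a$. For each $j\in[\ell]$, another holds a pair $(b,z)$, where $z$ is the $j$th output bit. Each hidden variable agrees with the visible bits it holds, and $a$ is compatible with $(b,z)$ exactly when $z$ is bit $j$ of $f(a,b)$. By Lemma 2 and (4) the cost is $O(\ell+\sqrt{M\ell}/k)=O(\Psi)$.

*Parameters for $s\ge12$.* Put

$$u=\max\{1,\lfloor\min\{\gamma,s/2\}\rfloor\},\qquad Q=2^s,\qquad q=2^{s-u},\qquad r=\lceil4s/u\rceil .$$

Then $r\le4s\le2^{s/2}\le q$ and $(q/Q)^r\le Q^{-4}$, so Lemma 3 applies. Since $Q^5\le k$, there is a power of two $B$ with $k/2<BqQ\le k$. Let $A$ be the least power of two with $ABq^3\ge M$.

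By Lemma 1 we may add ignored address bits and constant output bits. So write the address as $(a,b,b',p)$, where the four parts have $A$, $q$, $B$ and $q^2$ values, and regard $p$ as a point of $\mathbb F_q^2$. Split the output into $J=\lceil\ell/s\rceil=O(\Psi)$ blocks $f_1,\dots,f_J$ of $s$ bits. For each $(a,b,b',j)$ choose an index $\iota(a,b,b',j)$ for which

$$c_{a,b,b',j}(p)=f_j(a,b,b',p)\oplus\mu_{\iota(a,b,b',j)}(p)$$

is a clean colouring.

*The network.* The hidden variables are as follows, with $z$ ranging over colours and $\iota$ over $[q^2]$.

| Variable | Value | Number of values |
|---|---|---|
| $S_0$ | $(a,b)$ | $Aq$ |
| $S_i$, $i\in[r]$ | $(a,\text{ a line in direction }i)$ | $Aq$ |
| $V_j$, $j\in[J]$ | $(b',\iota)$ | $Bq^2\le k$ |
| $Y_j$, $j\in[J]$ | $(b,b',z)$ | $BqQ\le k$ |
| $W_j$, $j\in[J]$ | $(p,\iota,z)$ | $q^4Q\le k$ |

We impose five kinds of constraints, all binary.

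1. Every component $a$, $b$, $b'$ or $p$ of a hidden value agrees with the corresponding address bits.
2. For $i\in[r]$, the point held by $W_1$ lies on the line held by $S_i$.
3. $S_0=(a,b)$ is compatible with $V_j=(b',\iota)$ exactly when $\iota=\iota(a,b,b',j)$.
4. $S_i=(a,\text{line})$ is compatible with $Y_j=(b,b',z)$ exactly when $c_{a,b,b',j}$ takes the value $z$ somewhere on that line.
5. $W_j=(p,\iota,z)$ agrees with $V_j$ on $\iota$ and with $Y_j$ on $z$. Each bit of output block $j$ agrees with $z\oplus\mu_\iota(p)$.

Fix an address. Constraints 1 and 2 determine $S_0,\dots,S_r$, and constraint 3 then determines each $V_j$. Constraint 4 says that the colour held by $Y_j$ occurs on all $r$ lines through $p$. By cleanness this holds exactly for $z=c_{a,b,b',j}(p)$. Constraint 5 then determines $W_j$ and makes output block $j$ equal to $f_j(a,b,b',p)$. So every address extends to exactly one solution, and that solution has the correct output.

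*The cost.* We have $Bq^2>k2^{-u-1}$ and $2^u\le2+k^2/M$. Therefore

$$\frac{Aq}k\le\frac1k\Big(q+\frac{2M}{Bq^2}\Big)\le1+\frac{4\cdot2^uM}{k^2}\le5+\frac{8M}{k^2}\le5+\frac{16}\gamma .$$

By Lemma 2 the cost is $O(J+r(1+1/\gamma))$. If $\gamma\ge1$, then $u\ge\frac12\min\{\gamma,s/2\}$, so $r=O(1+s/\gamma)$. If $\gamma<1$, then $r=4s$. In both cases $r(1+1/\gamma)=O(1+s/\gamma)$, and $s/\gamma\le\sqrt{\ell/\gamma}$. □

## 5. Decomposing arbitrary relations

### 5.1 Reducing a relation to narrow tables

Let $\rho\subseteq[d]^n$ have at most $m$ tuples. List the binary codes of its tuples, with repetitions, in a table whose number of rows is the least power of two that is at least $m$. Tie the output bits to the visible variables and project out the address and output bits. Theorem 2 gives

$$h(\rho)=O(\Psi(n\log d,m)).\tag{5}$$

We now reduce the width $n\log d$, first to $\lambda_1$ and then to $\lambda_2$. The first reduction is in the spirit of succinct dictionaries [2], which are also used in [9]. It relies on a standard concentrator argument [14].

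**Lemma 4:** Let $b\ge1$ be an integer, let $R\ge2$, and put $\Delta=\lceil\log R\rceil+6$. For every set $P$ with $|P|\le2Rb$ there are $4b$ lists, each of at most $\lceil\Delta R\rceil$ elements of $P$, such that any $b$ or fewer elements of $P$ can be assigned to distinct lists containing them.

**Proof:** Start with $2b$ lists, and let each element choose $\Delta$ lists to join, independently and uniformly with replacement. By Hall's theorem, the assignment can fail only if, for some $i\le b$, some $i$ elements make all their choices within some $i$ lists. The probability of this is at most

$$\sum_{i=1}^b\binom{|P|}i\binom{2b}i\Big(\frac i{2b}\Big)^{\Delta i}\le\sum_{i=1}^b\Big[e^2R\Big(\frac i{2b}\Big)^{\Delta-2}\Big]^i\le\sum_{i\ge1}\Big(\frac{e^2}{16}\Big)^i<1 .$$

Fix a successful choice. The lists have total length at most $2\Delta Rb$. Cutting them into pieces of length at most $\lceil\Delta R\rceil$ gives at most $4b$ lists and preserves the property. Add empty lists if necessary. □

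**Lemma 5:** $h(\rho)=O(\Psi(\lambda_1,m))$.

**Proof:** Put $R=2d^n/m=2^{\lambda_1}\ge2$. If $R>m^{1/16}$, then $n\log d\le17\lambda_1$ and (5) suffices. So assume $R\le m^{1/16}$. The codes of the tuples in $[d]^n$ then have length $n\lceil\log d\rceil=O(\log m)$.

The number of distinct prefixes of these codes at most doubles with each added bit. We can therefore cut all codes at one position so that the set $P$ of prefixes satisfies $m^{1/8}\le|P|<2m^{1/8}$. The cut passes through at most one coordinate, and $2^{\lceil\log d\rceil}\le2d$. Hence there are at most $2d^n/|P|=Rm/|P|$ suffixes.

Let $b$ be the power of two with $|P|/(2R)<b\le|P|/R$, so that $b>m^{1/16}/2$. Divide $\rho$ into chunks of at most $b$ tuples with a common suffix. This takes at most $m/b+Rm/|P|\le2m/b$ chunks. Add empty chunks to reach the next power of two. Take the lists of Lemma 4 and, within each chunk, assign the prefixes to distinct lists. Consider three relations on bits.

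- The first is a table whose address is a chunk and a list. It returns the position in that list of the prefix assigned to it, or a blank symbol if there is none. It has at most $16m$ rows and width $O(\lambda_1)$.
- The second is a table that returns the suffix of a chunk. It has at most $8m^{15/16}$ rows and width $O(\log m)$.
- The third consists of all triples (list, position, prefix at that position). It has $O(\Delta Rb)=O(m^{1/4})$ tuples, and none of them contains the blank symbol.

Their join, projected on prefix and suffix, is the set of codes of $\rho$.

The first relation costs $O(\Psi(\lambda_1,m))$. By (3),

$$\gamma(m^{15/16})\ge\min\{1,k^2/m\}\cdot\tfrac1{16}\log m .$$

So by Theorem 2 and (4) the second costs $O(1+\sqrt m/k)$. The same bound holds for the third, by Lemma 2. Finally $1+\sqrt m/k=O(\Psi(\lambda_1,m))$, by (4) and $\lambda_1\ge1$. □

The second reduction stores most of the information in the constraints that touch the visible variables. A small group of tuples confines each coordinate to a few values, and perfect hashing (as in [5]) selects among them.

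**Lemma 6:** $h(\rho)=O(\Psi(\lambda_2,m))$.

**Proof:** Let $t$ be the least power of two with $t\ge2+\tau$, so that $n\log t\le2\lambda_2$. If $t>k^{1/6}$, then $\log d\le6\log t$ and (5) suffices. If $m\le k$, then $h(\rho)\le1$. So assume $t\le k^{1/6}$ and $m>k$. Put $w=\lfloor\log k/(6\log t)\rfloor\ge1$, and divide the coordinates into $\lceil n/w\rceil$ blocks of at most $w$.

Consider one block. Call a nonempty box on its coordinates *small* if every side has at most $t$ values. There are at most $d^{tw}$ small boxes. Apply an independent random map $[d]\to[t^2]$ to each coordinate. The resulting product map is injective on a given small box with probability at least $2^{-w}$.

Take $F=\lceil t^{3w}\log k\rceil$ independent product maps. Since $F2^{-w}>tw\ln d$, there is a choice for which every small box is mapped injectively by one of them. The fibres of these maps are boxes, and their number is at most $Ft^{2w}=O(k^{5/6}\log k)=O(k)$. For every small box and every point in it, some fibre meets the box in exactly that point. Give the fibres names of $O(\log k)$ bits.

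List the tuples of $\rho$, with repetitions, in $M$ rows, where $M$ is the least power of two with $M\ge m$. Form groups of $t$ consecutive rows. The *hull* of a group is the least box containing its tuples, and its restriction to each block is small. Join the following relations, in which $x$ denotes the visible tuple.

- The first says that $x$ lies in the hull of the group of the address. It is a union of $M/t\le2nk/\log k$ boxes, so it costs $O(1+n/\log k)$.
- For each block, a relation on a name and $x$ says that the restriction of $x$ to the block lies in the named fibre. Each is a union of $O(k)$ boxes, so together they cost $O(\lceil n/w\rceil)=O(1+\lambda_2/\log k)$.
- A table gives, for each address and each block, the name of a fibre that isolates the addressed tuple within the hull, both restricted to that block. Its width is $O(\lambda_2+\log k)$.

In the join, $x$ is exactly the addressed tuple. So the projection on $x$ is $\rho$, and $h(\rho)=O(\Psi(\lambda_2+\log k,m))$.

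If $\lambda_2\ge\log k$, this is the claimed bound. Otherwise $n<\log k$, so $m\le\tau k\le k^{7/6}$ and $\gamma(m)\ge\frac56\log k$. The bound is then $O(1)$. □

Lemmas 2, 5 and 6 together give the general scheme, with $\Phi$ as defined in (1).

**Theorem 3:** For $2\le d\le k$ and $k\ge3$, every relation in $[d]^n$ with at most $m$ tuples is decomposable with $O(1+\Phi)$ hidden variables of $k$ values. □

### 5.2 Optimality of the scheme

Counting all networks is too crude when $k$ is large. We count only the part of a network that $m$ solutions can use. Call a relation in $[\delta]^n$ **full** if its projection on every pair of variables is $[\delta]^2$.

**Lemma 7:** Let $2\le\delta\le d$, and let $\mathcal F$ be a family of nonempty relations in $[\delta]^n$ with at most $m$ tuples each. Then

$$\log|\mathcal F|\le n^2\delta^2+Hkn\delta+m\min\{H\log k,\ 2H^2\gamma(m)\}.$$

If all members of $\mathcal F$ are full, the term $n^2\delta^2$ can be omitted.

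**Proof:** Decompose $\rho\in\mathcal F$ with exactly $H$ hidden variables, each with domain $[k]$. Choose $m$ solutions, allowing repetitions, whose visible parts cover $\rho$. On every pair of variables, allow only the pairs of values that occur in these solutions. The new network keeps the chosen solutions and gains no solution, so it still decomposes $\rho$.

The constraints among visible variables are described by $n^2\delta^2$ bits, and need no description if $\rho$ is full. Those between visible and hidden variables are described by $Hkn\delta$ bits. Given these, $\rho$ is determined by either of two further descriptions.

The first lists the hidden parts of the chosen solutions, using $mH\log k$ bits. A tuple belongs to $\rho$ exactly when it satisfies the visible constraints and is compatible with one of the listed parts.

The second gives the constraints among hidden variables. Each is a set of at most $m$ out of $k^2$ pairs. If $m\le k^2$, the number of such sets is at most $\binom{k^2+m}m\le(e(1+k^2/m))^m\le2^{3m\gamma(m)}$. If $m>k^2$, it is $2^{k^2}\le2^{m\gamma(m)}$. There are at most $H^2/2$ such constraints. □

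**Theorem 4:** For all $n\ge3$, $k\ge3$, $2\le d\le k$ and $3\le m\le d^n$,

$$H(n,d,m,k)=\Theta(1+\Phi),$$

with absolute implied constants.

**Proof:** The upper bound is Theorem 3. Theorem 1 with three tuples gives $H\ge1$, so we may assume that $\Phi$ exceeds a large absolute constant. Then so does $m/k$. If $m\le n$, Theorem 1 gives $H\ge m/k\ge\Phi$. Hence assume $n<m$. We may also assume $H\le\varepsilon\Phi$ for a small absolute constant $\varepsilon>0$, since otherwise we are done.

Write $\gamma=\gamma(m)$ and $\eta=\log(2+\tau)/\tau$. From $\lambda\le\lambda_2$ we get $\lambda/\log k\le\eta m/k$. By (3), $\gamma\ge(k/m)\log k$, and so $\lambda/\gamma\le\eta(m/k)^2$. Therefore

$$\Phi\le\frac mk\min\{1,\eta+\sqrt\eta\}=O\Big(\frac mk(2+\tau)^{-1/3}\Big).\tag{6}$$

Put $\delta=\min\{d,\lceil(2+\tau)^{1/3}\rceil\}\ge2$. Then

$$k\delta\Phi=O(m),\qquad \delta=O(m^{1/3}),\qquad \lambda\le3n\log\delta.\tag{7}$$

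For the last inequality use $\lambda_1$ if $\delta=d$, and $\lambda_2$ otherwise.

*Case 1: $\delta^n\ge m^2$.* Draw $m$ tuples from $[\delta]^n$ independently and uniformly. They fail to form a full relation with probability at most $n^2\delta^2e^{-m/\delta^2}$. This is at most $1/2$, by (7) and because $n<m$ and $m$ is large. Each relation arises from at most $m^m$ sequences. So the family $\mathcal F$ of full relations with at most $m$ tuples satisfies

$$\log|\mathcal F|\ge mn\log\delta-m\log m-1\ge\tfrac13mn\log\delta .$$

By (7), $Hkn\delta=O(\varepsilon mn)$, which is at most $mn/6$ for small $\varepsilon$. Lemma 7 now gives

$$\min\{H\log k,\ 2H^2\gamma\}\ge\tfrac16n\log\delta\ge\lambda/18 .$$

Hence $\Phi\le\lambda/\log k+\sqrt{\lambda/\gamma}\le24H$.

*Case 2: $\delta^n<m^2$.* Now $n<2\log m$ and $1\le\lambda<6\log m$. If $k\ge m^{0.55}$, then $\gamma\ge0.1\log m$ and $\Phi<19$, contrary to our assumption. So $k<m^{0.55}$.

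By (4), $\lambda/\log k=O(1+\sqrt m/k)=O(1+\sqrt{\lambda/\gamma})$. Since $\Phi$ is large, it follows that $\Phi=O(\sqrt{\lambda/\gamma})$. Using (4) again,

$$kH\le k\Phi=O\big(\sqrt\lambda\max\{k,\sqrt m\}\big)=O\big(m^{0.55}\sqrt{\log m}\big).$$

Put $\delta'=\min\{d,\lceil m^{0.4}\rceil\}$ and $D'=(\delta')^n$. Either $D'=d^n$ or $D'\ge m^{1.2}$. In both cases $D'\ge m$ and $\log(2D'/m)\ge\lambda/30$. Let $\mathcal F$ consist of all nonempty relations in $[\delta']^n$ with at most $m$ tuples. Then $|\mathcal F|\ge\max\{(D'/m)^m,2^m-1\}$, so $\log|\mathcal F|=\Omega(m\lambda)$.

Apply Lemma 7 with $\delta'$. Its first two terms total $O(m^{0.95}\log^{1.5}m)$, which is negligible because $m$ is large. Thus $H^2\gamma=\Omega(\lambda)$, and $H=\Omega(\Phi)$. □

This identifies the range in which the layered scheme of [4] has the right order.

**Corollary 1:** Along any sequence of admissible parameters, $H=\Theta(1+m/k)$ if and only if $m=O(k+nk/\log k)$.

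**Proof:** If the condition fails, then $m/k$ and $\tau$ tend to infinity along a subsequence. Inequality (6), which used only $m\ge k$, gives $H=o(m/k)$ there.

Conversely, suppose $m\le C(k+nk/\log k)$. Since $\lambda\ge n-\log m$, (4) gives $\lambda/\log k\ge m/(Ck)-O(1+\sqrt m/k)$. So $\Phi=\Omega_C(m/k)$ once $m/k$ is large enough. For bounded $m/k$ use $H\ge1$. □

## 6. The leading constant

To approach the counting bound, almost every pair of hidden values must store one bit of the relation. We separate this storage from a small circuit that controls it.

The graph of a NAND gate is a union of three boxes, so it costs at most one hidden variable. By Lemma 1, the graph of a Boolean circuit with $S$ gates of fan-in two therefore costs $O(S)$.

In the next lemma a complete multipartite graph takes the place of the grid. A similar replacement is used for the at-most-one constraint in [8]. A solution can confirm only that two values are compatible, so we store words of constant weight, which are determined by confirming their ones.

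**Lemma 8:** For every $\varepsilon>0$ and every width $w$ that is large enough in terms of $\varepsilon$, a table with any number $M$ of rows has cost at most

$$(1+\varepsilon)\frac{\sqrt{2Mw}}{k-2}+O_\varepsilon(w+\log^2M).$$

**Proof:** Choose constants $b,b'$ with $b'\le(1+\varepsilon/2)b$ and $\binom{b'}{\lfloor b'/2\rfloor}\ge2^b$. Encode blocks of $b$ bits by distinct words of length $b'$ and weight $\lfloor b'/2\rfloor$. For large $w$ this gives an injective map $E:\{0,1\}^w\to\{0,1\}^{w'}$ with $w'\le(1+\varepsilon)w$. All its values have the same weight, and it has a circuit of size $O_\varepsilon(w)$.

Put $T=\lceil1/\varepsilon\rceil+1$, and let $P$ be the least positive integer with $\binom T2w'P^2\ge M$. A *slot* is a tuple $(i,i',j,p,p')$ with $1\le i<i'\le T$, $j\in[w']$ and $p,p'\in[P]$. Assign distinct slots to the addresses by mixed-radix notation. Store $E(f(a))$ in the slot of address $a$, and fill unused slots arbitrarily.

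For $i\in[T]$ and $j\in[w']$ take a hidden variable $Y_{ij}$ with domain $[P]\cup\{*\}$. For $i<i'$, make $Y_{ij}=p$ incompatible with $Y_{i'j'}=p'$ exactly when bit $j'$ of the word in slot $(i,i',j,p,p')$ is $0$. All other pairs of hidden values are compatible.

Add control bits $\alpha_{ij}$ and strings of control bits $\pi_i$. Require that $\alpha_{ij}=1$ exactly when $Y_{ij}\ne*$, and that a value $Y_{ij}=p\in[P]$ agree with every bit of $\pi_i$. These are binary constraints. There are $O_\varepsilon(w)$ hidden variables, and their domain sizes sum to

$$Tw'(P+1)\le\sqrt{\frac{2Mw'T}{T-1}}+2Tw'\le(1+\varepsilon)\sqrt{2Mw}+O_\varepsilon(w).$$

Lemma 2 bounds the cost of the resulting relation on the control bits.

Join this relation with a circuit whose inputs are an address $a$ and a word $z\in\{0,1\}^w$. The circuit requires $a<M$ and computes the slot $(i,i',j,p,p')$ of $a$. It sets $\pi_i=p$, $\pi_{i'}=p'$, $\alpha_{ij}=1$, and $\alpha_{i'j'}=E(z)_{j'}$ for every $j'$. All other control bits are set to $0$. With schoolbook division and a decoder for $j$, its size is $O_\varepsilon(w+\log^2M)$.

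These control bits determine all the variables $Y$. The resulting assignment is consistent exactly when $E(z)\le E(f(a))$ in every coordinate. The two words have equal weight, so this means $z=f(a)$. □

**Theorem 5:** Let $L=\log\sum_{i\le m}\binom{d^n}i$. Let the parameters vary, subject to the assumptions of Theorem 4, so that $k\le L^{1/3}$ and $kn\log^2d=o(\sqrt L)$. Then

$$(1-o(1))\frac{\sqrt{2L}}k\le H\le(1+o(1))\frac{\sqrt{2L}}{k-2}.$$

The lower bound holds for all but a vanishing fraction of the relations with at most $m$ tuples. If in addition $k\to\infty$, then $H\sim\sqrt{2L}/k$.

**Proof:** Fix a small $\varepsilon>0$. A network with $g$ hidden variables is described by a compatibility graph on $nd+gk$ values, so there are at most $2^{(nd+gk)^2/2}$ of them. We have $nd=o(\sqrt L)$. For $g=\lfloor(1-\varepsilon)\sqrt{2L}/k\rfloor$ the count is therefore $o(2^L)$, which proves the lower bound.

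For the upper bound put $D=d^n$. Since $m\le L\le D$, we have $D\to\infty$. By hypothesis, $n\log^2d$ and every fixed power of $\log L$ are $o(\sqrt L/k)$, so circuits of such sizes have negligible cost.

*Case 1: $m\le D^\varepsilon$.* Here $L\ge m\log(D/m)\ge(1-\varepsilon)m\log D$. Read each block of $\lceil1/\varepsilon\rceil$ coordinates as a number in base $d$, allowing a shorter last block, and write it in binary. This encodes tuples injectively by words of length $w$, where $\log D\le w\le(1+\varepsilon)\log D+1$. The encoding has a circuit of size $O_\varepsilon(n\log^2d)$.

Store the words of $\rho$ in a table with at most $m$ rows, and require the word of the visible tuple to equal the output. Since $mw\le(1+O(\varepsilon))L$ eventually, Lemma 8 gives cost at most $(1+O(\varepsilon))\sqrt{2L}/(k-2)$.

*Case 2: $m>D^\varepsilon$.* Put $v=\lceil\log(D+1)\rceil=O_\varepsilon(\log L)$ and $K=v^2$. Identify $[d]^n$ with the integers below $D$ by base-$d$ notation. If an interval has $g$ integers, of which $b$ belong to $\rho$, call $\log\binom gb$ its *weight*.

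Partition the integers greedily into intervals. Extend the current interval by one integer at a time, and close it as soon as its weight is at least $K$ or it contains $K^2$ tuples of $\rho$. One step multiplies the binomial coefficient by at most $D$, so every weight is at most $K+v$. By Vandermonde's identity the weights sum to at most $\log\binom D{|\rho|}\le L$. The number of intervals is therefore

$$M\le L/K+m/K^2+1=(1+o(1))L/K .$$

For each interval store its first element, the numbers $g$ and $b$, and the rank of its part of $\rho$ among the $b$-subsets of the interval. Here offsets $0\le y_1<\dots<y_b<g$ have rank $\sum_i\binom{y_i}i$, as in enumerative coding [3]. The table has width $w=K+4v$, so $Mw\le(1+o(1))L$.

From the rank one recovers $y_b,\dots,y_1$ in turn by binary search. Since $b\le v^4$, this takes time polynomial in $v$. Hence a circuit of size $v^{O(1)}$ tests whether the visible tuple belongs to the set described by a row. Join the table with the requirement that this circuit accept, and project on the visible variables. The result is $\rho$, and Lemma 8 gives cost at most $(1+\varepsilon+o(1))\sqrt{2L}/(k-2)$.

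Letting $\varepsilon\to0$ completes the proof. □

## 7. Examples

**Example 1: all relations of a given arity**

Take $d=k$ and $m=k^n$, so that $L=k^n$. For each $n\ge3$ the hypotheses of Theorem 5 hold as $k\to\infty$, and

$$H\sim\sqrt2\,k^{n/2-1}.$$

Thus $(1+o(1))\sqrt{2k}$ hidden variables suffice for every ternary relation on $k$ values, and almost all such relations need asymptotically that many. The layered scheme uses about $k^2/2$ for a typical one.

**Example 2: operation tables**

The graph of a binary operation on $k$ elements is a ternary relation with $k^2$ tuples, for which the layered scheme uses more than $k$ hidden variables. Reading the result one bit at a time by the grid method uses order $\log k$. In (1) we have $\lambda=\Theta(\log k)$ and $\gamma(m)=1$, so

$$H(3,k,k^2,k)=\Theta(\sqrt{\log k}).$$

**Example 3: Boolean relations**

Take $d=2$, $m=k^2$ and $4\log k\le n\le k\log k$. Then $\lambda=\Theta(n)$, and Theorem 4 gives

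$$H=\Theta(\sqrt n+n/\log k).$$

For fixed $k$ and $n\to\infty$, Theorem 5 shows that $(\sqrt2+o(1))\,2^{n/2}/(k-2)$ hidden variables suffice for every relation on $n$ bits.

## 8. Conclusions

For visible domains of size at most $k$, formula (1) gives the worst-case trade-off between the number of hidden variables and the size of their domains, up to an absolute constant. Its three terms reflect three limits on a network. The term $m/k$ is the price of naming every tuple by a value of its own. The term $\lambda/\log k$ reflects how much information one hidden assignment can carry, and the square root reflects how much the constraints among hidden variables can store.

The scheme of [4] remains exactly optimal in the worst case for $m\le n$, and it is simple to construct. Theorem 3, by contrast, relies on probabilistic choices, and we claim no efficient algorithm for it. Compared with the clause bounds of [9], which concern two-valued variables and are tight up to a constant factor, our bounds are uniform in the domain sizes. Under the hypotheses of Theorem 5 they are also asymptotically exact as $k\to\infty$. For fixed $k$ the factor $k/(k-2)$ in (2) remains open, and we have not treated visible domains larger than $k$.
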